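# A self-adaptive Popov scheme for equilibrium problems with an unknown convex Lyapunov function

Claude

*Autonomous unpublished manuscript*

**Abstract:** Rehman, Kumam, Kumam and Shutaywi proved that a Popov subgradient extragradient method with non-monotonic step sizes converges weakly for pseudo-monotone equilibrium problems. We keep their Lipschitz-type, continuity and convexity assumptions and their summable step increments, and replace pseudo-monotonicity by the existence of smooth convex Lyapunov functions that the method never sees. The only change to the method is that its safety parameter decreases with the accumulated squared displacement. In a Hilbert space, one strongly convex Lyapunov function makes every weak cluster point a solution. The whole sequence converges weakly if, in addition, every solution is the unique minimizer of a Lyapunov function and the differences of these functions are sequentially weakly continuous. In finite dimensions, strict convexity with quadratic growth can replace strong convexity. The class covered contains the solvable pseudo-monotone problems, and also problems that are not pseudo-monotone for any inner product. For the unchanged method we give a sufficient bound on the safety parameter, which is sharp within a factor tending to $4/3$ as the Lyapunov function becomes ill-conditioned.

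**Keywords:** equilibrium problem; Popov's method; non-monotonic step size rule; Lyapunov function; Nash equilibrium; variational inequalities

**Mathematics Subject Classification:** 47J25, 47J20, 65K15, 90C33

## 1. Introduction

Let $C$ be a non-empty closed convex subset of a real Hilbert space $\mathcal H$, and let $f:C\times\mathcal H\to\mathbb R$ satisfy $f(x,x)=0$ on $C$. We study the *equilibrium problem*

$$\text{find } p\in C \text{ such that } f(p,y)\ge0\quad\forall\,y\in C,\tag{EP}$$

and write $S$ for its solution set. The usual hypotheses are the following.

**(c1)** $f$ is *pseudo-monotone*: $f(x,y)\ge0$ implies $f(y,x)\le0$ for $x,y\in C$.

**(c2)** $f$ is of *Lipschitz type*: for some $c>0$, all $x,y\in C$ and all $z\in\mathcal H$,
$$f(x,z)\le f(x,y)+f(y,z)+c\|x-y\|^2+c\|y-z\|^2 .$$

**(c3)** $\limsup_n f(x_n,y)\le f(x,y)$ whenever $x_n,y\in C$ and $x_n\rightharpoonup x$.

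**(c4)** $f(x,\cdot)$ is convex and subdifferentiable on $\mathcal H$ for each $x\in C$.

Problem (EP) includes variational inequalities, Nash equilibria and fixed point problems [2]. Popov's method [3] was combined with the half-space step of Censor et al. [4] in [5], and was extended to (EP) in [6]. Hieu et al. [7] gave it a non-increasing self-adaptive step size. Rehman et al. [1] allowed the step to grow by summable increments, as Liu and Yang [8] did for variational inequalities. Theorem 3.3 of [1] asserts weak convergence under (c1)–(c4) for a safety parameter $\mu\in(0,\frac13)$. Condition (c2) is stated there for $z\in C$ but is applied at points of a half-space, so we have written it in the form in which it is used.

More flexible step size rules are now available for variational inequalities [9–12]. They rely on monotonicity or on a *Minty solution*, that is, a point $p\in C$ with

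$$f(x,p)\le0\quad\forall\,x\in C.\tag{1.1}$$

Condition (1.1) also underlies the non-monotone methods of [13, 14]. For an $L$-Lipschitz equation $F(x)=0$, it has been relaxed to the *weak Minty* condition $\langle F(x),x-p\rangle\ge-\rho\|F(x)\|^2$ [15], with convergence results for $\rho L<1$ [16]. For games, Rosen [17] allowed weights on the players. Optimistic methods have been analysed in weighted classes of games, with step sizes that are small in terms of the weights [18, 19].

In each of these settings, progress is measured by a fixed distance, which the method or its step size bound refers to. This suggests a question: *does the scheme of [1] converge when progress is measured by a convex function that is unknown to the method and need not be quadratic?*

We answer it by replacing the point $p$ in (1.1) with a moving point $x-\nabla V(x)$, where $V$ is convex with Lipschitz gradient. The choice $V=\frac12\|\cdot-p\|^2$ gives back (1.1). Under (c2)–(c4), our contributions are as follows.

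- If one such $V$ is strongly convex, the method of [1] with a self-decreasing safety parameter is bounded and all its weak cluster points are solutions. It converges weakly if, moreover, each solution is the unique minimizer of such a function and these functions have sequentially weakly continuous differences (Theorem 3.4). The same theorem covers small constant parameters and contains Theorem 3.3 of [1].
- In finite dimensions, strict convexity and quadratic growth of $V$ can replace strong convexity in the convergence statement (Theorem 3.6).
- A constant parameter must be of order at most $1/\kappa$, where $\kappa$ is the condition number of $V$. Hence no constant parameter serves the whole class. Also, $\nabla V$ cannot be replaced by a field that is not a gradient (Section 5).

Three ideas come from elsewhere. The implicit Euler method is known to decrease convex Lyapunov functions; see [20]. Deviations along gradient fields and proximal maps were used by Ahunbay [21] and Cai et al. [22] to obtain time-averaged guarantees in games. Accumulating squared differences in the step size is the device of AdaGrad-type methods [23, 24]. To our knowledge, convergence of the iterates under the present hypotheses is new, even for equations in $\mathbb R^d$.

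Section 2 defines the class of problems. Section 3 contains the algorithm and the convergence theorems, Section 4 gives applications, and Section 5 gives examples.

## 2. Preliminaries

We write $N_C(x)$ for the normal cone of $C$ at $x$, and $\partial_2f(x,y)$ for the subdifferential of $f(x,\cdot)$ at $y$. By (c4), $f(x,\cdot)$ is lower semicontinuous and hence continuous. For a differentiable $V$, put
$$D_V(x,y)=V(x)-V(y)-\langle\nabla V(y),x-y\rangle .$$

**Definition 2.1.** A convex function $V:\mathcal H\to\mathbb R$ with Lipschitz gradient is a *Lyapunov function* for (EP) if
$$x-\nabla V(x)\in C\quad\text{and}\quad f\big(x,x-\nabla V(x)\big)\le0\qquad\forall\,x\in C.\tag{2.1}$$
It has *modulus* $\theta$ if $I-\nabla V$ is $\theta$-Lipschitz on $\mathcal H$. It is *centred at* $p$ if $V(p)=0<V(x)$ for all $x\ne p$.

Under (c1), every $p\in S$ satisfies (1.1), so $\frac12\|\cdot-p\|^2$ is a Lyapunov function of modulus $0$ centred at $p$. If $C=\mathcal H$ and $f(x,y)=\langle F(x),y-x\rangle$, then (2.1) says that $V$ does not increase along the flow $\dot x=-F(x)$.

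By convexity of $C$ and of $f(x,\cdot)$, (2.1) persists when $V$ is replaced by $\tau V$ with $0<\tau\le1$. If $V$ is strongly convex, then $I-\tau\nabla V$ is a contraction for small $\tau$. So a strongly convex Lyapunov function can always be scaled to have modulus $\theta<1$. Conversely, such a modulus gives, by integration along a segment,
$$\tfrac{1-\theta}2\|x-y\|^2\le D_V(x,y)\le\tfrac{1+\theta}2\|x-y\|^2.\tag{2.2}$$

**Lemma 2.2.** [25, Theorem 18.15] *If $V$ is convex and $\nabla V$ is $M$-Lipschitz, then*
$$\tfrac1{2M}\|\nabla V(x)-\nabla V(y)\|^2\le D_V(x,y)\le\tfrac M2\|x-y\|^2 .$$

**Lemma 2.3.** [25, Chapter 27] *Let $g:\mathcal H\to\mathbb R$ be convex and continuous, and let $A$ be closed and convex. A point $x\in A$ minimizes $g$ on $A$ if and only if $0\in\partial g(x)+N_A(x)$.*

In Hilbert space we need only the following consequence of (c3).

**(c3′)** If $x_n\in C$, $x_n\rightharpoonup x$, $\varepsilon_n\to0$ and $f(x_n,y)\ge-\varepsilon_n(1+\|y-x_n\|)$ for all $y\in C$, then $x\in S$.

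## 3. Main results

**Algorithm 1** (Popov's subgradient extragradient method with a self-decreasing parameter)

**Step 0.** Choose $u_1\in\mathcal H$, $v_0\in C$, $\chi_1>0$, numbers $\varphi_n\ge0$ with $\sum\varphi_n<\infty$, and a non-increasing function $\mu:[0,\infty)\to(0,\infty)$. Set $\Sigma_0=0$ and $n=1$.

**Step 1.** Compute
$$v_n=\arg\min_{y\in C}\{\chi_nf(v_{n-1},y)+\tfrac12\|u_n-y\|^2\}.$$
Take $\omega_n\in\partial_2f(v_{n-1},v_n)$ with $\eta_n:=u_n-\chi_n\omega_n-v_n\in N_C(v_n)$, and let $\mathcal H_n=\{z:\langle\eta_n,z-v_n\rangle\le0\}$.

**Step 2.** Compute
$$u_{n+1}=\arg\min_{y\in\mathcal H_n}\{\chi_nf(v_n,y)+\tfrac12\|u_n-y\|^2\}.$$

**Step 3.** Put
$$a_n=\|v_n-v_{n-1}\|,\qquad b_n=\|u_{n+1}-v_n\|,\qquad d_n^2=a_n^2+b_n^2,\qquad\Sigma_n=\Sigma_{n-1}+d_n^2,$$
$$\mu_n=\mu(\Sigma_n),\qquad\Delta_n=f(v_{n-1},u_{n+1})-f(v_{n-1},v_n)-f(v_n,u_{n+1}),$$
and
$$\chi_{n+1}=\begin{cases}\min\Big\{\chi_n+\varphi_n,\ \dfrac{\mu_nd_n^2}{2\Delta_n}\Big\}&\text{if }\Delta_n>0,\\[2mm] \chi_n+\varphi_n&\text{otherwise.}\end{cases}$$
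Increase $n$ by one and return to Step 1.

The vector $\omega_n$ exists by Lemma 2.3, and $C\subset\mathcal H_n$. A constant function $\mu$ gives Algorithm 1 of [1], where $u_1$ is produced by a preliminary proximal step. A choice that meets the requirements on $\mu$ in both theorems below is
$$\mu(t)=\mu(0)\min\{1,(\Gamma/t)^2\},\qquad\Gamma>0.\tag{3.1}$$
It agrees with the rule of [1] for as long as $\Sigma_n\le\Gamma$.

In this section (c2) and (c4) are in force. We write
$$r_n=\|u_n-v_n\|,\qquad b_0=\|u_1-v_0\|,\qquad\bar\chi=\chi_1+\sum\varphi_n,\qquad\mu_\infty=\lim_{t\to\infty}\mu(t).$$
Note that $r_n\le a_n+b_{n-1}$ and $a_n\le r_n+b_{n-1}$, and that $\Delta_n\le c\,d_n^2$ by (c2).

**Lemma 3.1.**

(i) *$0<\chi_n\le\bar\chi$ and $\sum|\chi_{n+1}-\chi_n|<\infty$.*

(ii) *If $\sum d_n^2<\infty$, then $\inf\chi_n>0$.*

(iii) *If $\nu>\lim\mu_n$, then $2\chi_n\Delta_n\le\nu d_n^2$ for all large $n$.*

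*Proof.* If $\Delta_n>0$, then $\mu_nd_n^2/(2\Delta_n)\ge\mu_n/(2c)$. This gives $\chi_n>0$. It also gives $\chi_n\ge\min\{\chi_1,\mu(\sum d_k^2)/(2c)\}$ when the series converges, which is (ii). The increases of $\chi_n$ add up to at most $\sum\varphi_n$, so its decreases add up to at most $\bar\chi$. This proves (i).

In particular $\chi_n$ converges. If the limit is $0$, then (iii) follows from $2\chi_n\Delta_n\le2c\chi_nd_n^2$. Otherwise $\chi_n/\chi_{n+1}\to1$, and (iii) follows from $2\chi_{n+1}\Delta_n\le\mu_nd_n^2$. ∎

**Lemma 3.2.** *We have $b_n^2\le\chi_n\Delta_n$, and for every $y\in C$,*
$$\chi_nf(v_n,y)\ge\langle u_n-u_{n+1},y-v_n\rangle-(\chi_n\Delta_n-b_n^2).\tag{3.2}$$

*Proof.* The subgradient inequality for $\omega_n$ and the definition of $\mathcal H_n$ give
$$\chi_n[f(v_{n-1},z)-f(v_{n-1},v_n)]\ge\langle u_n-v_n,z-v_n\rangle\qquad\forall\,z\in\mathcal H_n.\tag{3.3}$$
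Lemma 2.3 applied to Step 2 gives, for $y\in C\subset\mathcal H_n$,
$$\chi_n[f(v_n,y)-f(v_n,u_{n+1})]\ge\langle u_n-u_{n+1},y-u_{n+1}\rangle .$$
Add this to (3.3) with $z=u_{n+1}$. The left side becomes $\chi_nf(v_n,y)+\chi_n\Delta_n$, and the right side becomes $\langle u_n-u_{n+1},y-v_n\rangle+b_n^2$. This is (3.2). Taking $y=v_n$ gives the first claim. ∎

**Lemma 3.3.** *Let $V$ be a Lyapunov function. Then*
$$V(u_{n+1})\le V(u_n)-D_V(u_n,v_n)+D_V(u_{n+1},v_n)+\chi_n\Delta_n-b_n^2.\tag{3.4}$$
*If $\nabla V$ is $M$-Lipschitz, it follows that*
$$V(u_{n+1})+D_V(u_n,v_n)\le V(u_n)+\max\{1,M/2\}\,\chi_n\Delta_n.\tag{3.5}$$
*In particular, $V(u_n)$ converges if $V$ is bounded below and $\sum\chi_n\Delta_n<\infty$.*

*Proof.* Take $y=v_n-\nabla V(v_n)$ in (3.2). By (2.1),
$$\langle\nabla V(v_n),u_{n+1}-u_n\rangle\le\chi_n\Delta_n-b_n^2.\tag{3.6}$$
The left side equals $V(u_{n+1})-V(u_n)-D_V(u_{n+1},v_n)+D_V(u_n,v_n)$, which proves (3.4). Inequality (3.5) follows from Lemma 2.2 and $b_n^2\le\chi_n\Delta_n$. The last claim holds because the increases of $V(u_n)$ are summable. ∎

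**Theorem 3.4.** *Assume (c2), (c3′) and (c4). Suppose that (EP) has a Lyapunov function $V$ of modulus $\theta<1$, and that*
$$\mu_\infty<\frac2{\kappa+2\sqrt\kappa+2},\qquad\kappa=\frac{1+\theta}{1-\theta}.\tag{3.7}$$
*(This holds for every $\theta<1$ if $\mu_\infty=0$.) Then Algorithm 1 has the following properties.*

(i) *$\sum d_n^2<\infty$ and $\inf\chi_n>0$. The sequences $\{u_n\}$ and $\{v_n\}$ are bounded, and all their weak cluster points lie in $S$. In particular $S\ne\emptyset$.*

(ii) *Suppose also that each $p\in S$ is the centre of a Lyapunov function $V_p$, and that each difference $V_p-V_q$ is sequentially weakly continuous. Then $\{u_n\}$ and $\{v_n\}$ converge weakly to a point $p^*\in S$.*

(iii) *If, moreover, the $V_p$ have a common modulus $\theta'<1$, then every sequence $p_n\in S$ with $V_{p_n}(u_n)\le V_{p^*}(u_n)$ converges strongly to $p^*$.*

The continuity requirement in (ii) is automatic in finite dimensions. It also holds when $V_p=D_\psi(\cdot,p)$ for a single function $\psi$, since the differences are then affine.

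*Proof.* (i) Suppose that $\Sigma_n\to\infty$, so that $\mu_n\to\mu_\infty$. The right side of (3.7) is the value of $2s^2/(1+s^2)$ at $s=1/(1+\sqrt\kappa)$. We can therefore choose $0<s<1/(1+\sqrt\kappa)\le\frac12$ with $\mu_\infty<2s^2/(1+s^2)$.

For large $n$, Lemmas 3.1(iii) and 3.2 give $b_n^2\le\chi_n\Delta_n\le\frac{s^2}{1+s^2}(a_n^2+b_n^2)$. Hence $b_n\le sa_n$, and
$$b_n^2\le\chi_n\Delta_n\le s^2a_n^2.\tag{3.8}$$
Put $m=1-\theta$. By (3.4), (2.2) and (3.8),
$$2V(u_{n+1})\le2V(u_n)-mr_n^2-mb_n^2+2s^2a_n^2 .$$
From $a_n^2\le(r_n+b_{n-1})^2\le r_n^2/(1-s)+b_{n-1}^2/s$ we obtain
$$mr_n^2\ge m(1-s)a_n^2-\beta b_{n-1}^2,\qquad\text{where }\ \beta=m(1-s)/s\ge m .$$
Let $\Lambda_n=2V(u_n)+\beta b_{n-1}^2$. Using (3.8) once more,
$$\begin{aligned}\Lambda_{n+1}-\Lambda_n&\le-m(1-s)a_n^2+(\beta-m)b_n^2+2s^2a_n^2\\&\le-\big[(1-\theta)(1-s)^2-(1+\theta)s^2\big]a_n^2 .\end{aligned}$$
The bracket is positive because $s/(1-s)<1/\sqrt\kappa$. By (2.2), $V$ is coercive and bounded below. Hence $\sum a_n^2<\infty$, and then $\sum b_n^2<\infty$ by (3.8). This contradicts $\Sigma_n\to\infty$.

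Thus $\sum d_n^2<\infty$. It follows that $\inf\chi_n>0$, that $r_n\to0$, and that $\sum\chi_n\Delta_n\le c\bar\chi\sum d_n^2<\infty$. By Lemma 3.3, $V(u_n)$ converges. So $\{u_n\}$ and $\{v_n\}$ are bounded, and they have the same weak cluster points. Finally, (3.2) gives
$$f(v_n,y)\ge-\frac{r_n+b_n}{\chi_n}\|y-v_n\|-c\,d_n^2\qquad\forall\,y\in C,$$
and (c3′) shows that these cluster points lie in $S$.

(ii) By Lemma 3.3, the limit $\lambda(p)=\lim V_p(u_n)$ exists for every $p\in S$. Suppose that $p\ne q$ are weak cluster points. Evaluating $V_p-V_q$ along the two subsequences gives
$$\lambda(p)-\lambda(q)=-V_q(p)<0\qquad\text{and}\qquad\lambda(p)-\lambda(q)=V_p(q)>0,$$
which is impossible. So there is exactly one weak cluster point $p^*$.

(iii) Weak continuity of $V_p-V_{p^*}$ gives $\lambda(p)-\lambda(p^*)=V_p(p^*)$ for every $p\in S$. Each $\nabla V_p$ is $2$-Lipschitz, so (3.5) yields
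$$\lambda(p_n)\le V_{p_n}(u_n)+\sum_{k\ge n}\chi_k\Delta_k\le V_{p^*}(u_n)+\sum_{k\ge n}\chi_k\Delta_k\longrightarrow\lambda(p^*).$$
By (2.2), $\frac{1-\theta'}2\|p_n-p^*\|^2\le V_{p_n}(p^*)=\lambda(p_n)-\lambda(p^*)$, so $p_n\to p^*$. ∎

**Corollary 3.5.** *Assume (c2)–(c4), and let $\mu\in(0,\frac13)$ be constant.*

(i) *If (c1) holds and $S\ne\emptyset$, then $u_n\rightharpoonup p^*\in S$ and $P_S(u_n)\to p^*$. This is Theorem 3.3 of [1].*

(ii) *Without (c1), conclusions (i) and (ii) of Theorem 3.4 hold whenever (EP) has a Lyapunov function of modulus $\frac15$, the latter under its additional hypothesis.*

*Proof.* For (i), take $V_p=\frac12\|\cdot-p\|^2$, $\theta=0$ and $p_n=P_S(u_n)$. The projection exists because $S$ is then the closed convex set of points satisfying (1.1), by Minty's lemma [26]. For (ii), $\kappa=\frac32$ and $\kappa+2\sqrt\kappa+2<6$. ∎

**Remark 3.1.** Theorem 3.4 and its proof remain valid if $\mathcal H_n$ is replaced by $C$ in Step 2. In that case (c2) is needed only for $z\in C$.

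We now drop strong convexity. The term $D_V(u_n,v_n)$ then no longer controls $r_n^2$, and the argument above does not keep the steps away from zero. Instead we show that the steps cannot be square summable, and we find a solution by averaging over blocks of iterations.

**Theorem 3.6.** *Let $\dim\mathcal H<\infty$, assume (c2)–(c4), and let $\int_0^\infty\mu(t)\,dt<\infty$. Suppose that (EP) has a strictly convex Lyapunov function $V$ with*
$$\liminf_{\|x\|\to\infty}V(x)/\|x\|^2>0.\tag{3.9}$$
*Then $\{u_n\}$ is bounded and has a cluster point in $S$. If, in addition, every solution is the centre of a Lyapunov function, then $\{u_n\}$ and $\{v_n\}$ converge to a solution. Condition (3.9) is unnecessary when $C$ is bounded.*

*Proof.* If $C$ is bounded, add $\operatorname{dist}(\cdot,C)^2$ to $V$. This leaves $\nabla V$ unchanged on $C$ and ensures (3.9). We may assume that $\min V=0$. Write $G=\nabla V$, let $M$ be its Lipschitz constant, and put $D_n=D_V(u_n,v_n)$. The letter $K$ denotes constants independent of $n$.

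*Boundedness.* By (3.9) and convexity,
$$\|x\|^2\le K(1+V(x))\le K\big(1+V(0)+\|G(x)\|\|x\|\big),$$
so $\|x\|^2\le K(1+\|G(x)\|^2)$. Lemma 2.2 gives $\|G(u_n)\|^2\le2MV(u_n)$ and $\|G(u_n)-G(v_n)\|^2\le2MD_n$. Therefore
$$\|u_n\|^2+\|v_n\|^2\le K\big(1+V(u_n)+D_n\big).\tag{3.10}$$
Put
$$W_n=1+V(u_n)+\sum_{k<n}D_k,\qquad R_n=\max_{k\le n}W_k .$$
By (3.10) and $\|u_{n+1}\|^2\le KW_{n+1}$, we have $d_n^2\le KR_{n+1}$ for $n\ge2$. By (3.5), $W_{n+1}\le W_n+K\chi_n\Delta_n$. Since $0\le\Delta_n\le c\,d_n^2$, the step size rule gives
$$\chi_n\Delta_n\le\tfrac12\mu_nd_n^2+c\,|\chi_n-\chi_{n+1}|\,d_n^2.\tag{3.11}$$
As $\mu$ is non-increasing,
$$\sum\mu_nd_n^2=\sum\mu(\Sigma_n)(\Sigma_n-\Sigma_{n-1})\le\int_0^\infty\mu(t)\,dt<\infty.$$
Consequently, for $n\ge n_0\ge2$,
$$R_{n+1}\le R_{n_0}+K+KR_{n+1}\sum_{k\ge n_0}|\chi_k-\chi_{k+1}|,$$
with $K$ independent of $n_0$. By Lemma 3.1(i) we can fix $n_0$ so that the coefficient of $R_{n+1}$ on the right is at most $\frac12$. Hence $\{R_n\}$ is bounded.

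It follows that $\{u_n\}$ and $\{v_n\}$ are bounded and $\sum D_n<\infty$. By (3.11) and Lemma 3.2, $\sum b_n^2\le\sum\chi_n\Delta_n<\infty$. Therefore
$$\delta_n:=\|G(v_n)-G(v_{n-1})\|\le\sqrt{2MD_n}+Mb_{n-1}\qquad\text{satisfies}\qquad\sum\delta_n^2<\infty.\tag{3.12}$$
Let $B\subset C$ be the closure of $\{v_n:n\ge0\}$. By strict convexity, $G$ is injective on the compact set $B$, so its inverse on $G(B)$ is uniformly continuous. In particular $a_n\to0$, and so $r_n\to0$.

*The steps are not square summable.* Fix $y_0\in C$. By (c3), $f(\cdot,y_0)$ is bounded above on $B$. By (c2) with middle point $y_0$, we get $f(x,z)\le K$ whenever $x\in B$ and $\|z-x\|\le1$. Thus the elements of $\partial_2f(x,x)$ have norm at most $K$, and $f(x,y)\ge-K\|y-x\|$ for $x\in B$. Taking $z=v_{n-1}$ in (3.3) gives
$$K\chi_na_n\ge\langle u_n-v_n,v_{n-1}-v_n\rangle\ge a_n^2-a_nb_{n-1},$$
so $a_n\le K\chi_n+b_{n-1}$. If $\sum\chi_n^2$ were finite, then $\sum d_n^2$ would be finite, and Lemma 3.1(ii) would give $\inf\chi_n>0$, a contradiction. Hence
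$$\sum\chi_n^2=\infty.\tag{3.13}$$

*Blocks with little movement.* By (3.13) and $\chi_n\le\bar\chi$, we can split the indices into consecutive finite blocks $I_j$ with
$$1\le T_j:=\sum_{n\in I_j}\chi_n\le1+\bar\chi .$$
Put $\rho_j=\sum_{n\in I_j}\delta_n$. We claim that $\liminf\rho_j=0$.

Otherwise there are $\varepsilon>0$ and $j_0$ with $\rho_j\ge\varepsilon T_j$ for $j\ge j_0$. For $n\in I_j$ with $j\ge j_0$, let
$$z_n=\varepsilon\chi_n-\frac{\varepsilon T_j}{\rho_j}\,\delta_n\ \ge\ \varepsilon\chi_n-\delta_n .$$
These numbers sum to zero on each block, so their partial sums are bounded in absolute value by $\varepsilon(1+\bar\chi)$. Since $\{\chi_n\}$ has bounded variation, summation by parts shows that the partial sums of $\chi_nz_n$ are bounded too. Summing from the start of $I_{j_0}$ to any index, we obtain
$$\varepsilon\sum\chi_n^2\le K+\sum\chi_n\delta_n\le K+\frac\varepsilon2\sum\chi_n^2+\frac1{2\varepsilon}\sum\delta_n^2 .$$
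This contradicts (3.12) and (3.13), and proves the claim.

*A solution among the cluster points.* Write $I_j=\{n_j,\dots,m_j\}$. Pass to a subsequence of blocks along which $\rho_j\to0$ and $v_{n_j}\to p\in C$. For $n\in I_j$ we have $\|G(v_n)-G(v_{n_j})\|\le\rho_j$, so $\max_{n\in I_j}\|v_n-p\|\to0$. Since $r_n\to0$ and $b_n\to0$, also $u_{n_j}\to p$ and $u_{m_j+1}\to p$.

Fix $y\in C$. We have
$$2\langle u_n-u_{n+1},y-v_n\rangle=\|u_{n+1}-y\|^2-\|u_n-y\|^2+r_n^2-b_n^2 .$$
Summing (3.2) over $I_j$ therefore gives
$$\sum_{n\in I_j}\chi_nf(v_n,y)\ge\tfrac12\|u_{m_j+1}-y\|^2-\tfrac12\|u_{n_j}-y\|^2-\sum_{n\in I_j}\chi_n\Delta_n .$$
The right side tends to $0$. Since $T_j\ge1$, we get $\liminf_j\max_{n\in I_j}f(v_n,y)\ge0$, and (c3) yields $f(p,y)\ge0$. Thus $p\in S$.

*Convergence.* Let $V_p$ be a Lyapunov function centred at $p$. By Lemma 3.3, $V_p(u_n)$ converges, and the subsequence $u_{n_j}$ shows that the limit is $0$. So $p$ is the only cluster point of the bounded sequence $\{u_n\}$. Hence $u_n\to p$, and $v_n\to p$ because $r_n\to0$. ∎

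## 4. Applications

We begin with variational inequalities. Let $F:C\to\mathcal H$ be $L$-Lipschitz and put $f(x,y)=\langle F(x),y-x\rangle$. Then (c4) holds, (c2) holds with $c=L/2$, and Steps 1 and 2 become
$$v_n=P_C\big(u_n-\chi_nF(v_{n-1})\big),\qquad u_{n+1}=P_{\mathcal H_n}\big(u_n-\chi_nF(v_n)\big).$$
Here the half-space step allows an infinitesimal form of (2.1).

**Corollary 4.1.** *For this bifunction, Theorems 3.4 and 3.6 remain true if (2.1) is replaced by*
$$\langle F(x)+\eta,\nabla V(x)\rangle\ge0\qquad\forall\,x\in C,\ \eta\in N_C(x).$$

*Proof.* Projection onto $\mathcal H_n$ subtracts a non-negative multiple of $\eta_n$. Hence $u_n-u_{n+1}=\chi_n(F(v_n)+\eta)$ for some $\eta\in N_C(v_n)$. The left side of (3.6) is then non-positive, and the right side is non-negative by Lemma 3.2. Condition (2.1) entered the proofs only through (3.6). ∎

Next consider a Nash game with finitely many players. Here $\mathcal H$ and $C=\prod C_i$ are products, and $f(x,y)=\sum_if_i(x,y_i)$. The term $f_i(x,y_i)$ is the change in the cost of player $i$ on deviating to $y_i$. It is assumed convex in $y_i$, and $f_i(x,x_i)=0$.

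**Corollary 4.2.** *Let $f$ satisfy (c2)–(c4), and let $S\ne\emptyset$. Suppose that $\sum_iw_if_i$ is pseudo-monotone for some weights $w_i>0$, which need not be known. Then Algorithm 1 with $\mu_\infty=0$ converges weakly to a Nash equilibrium.*

*Proof.* Normalize so that $\max w_i=1$. If $p\in S$, then $f_i(p,x_i)\ge0$ for all $i$ and all $x\in C$, so $\sum w_if_i(x,p_i)\le0$. Let $V_p(x)=\frac12\sum w_i\|x_i-p_i\|^2$. The point $x-\nabla V_p(x)$ has components $(1-w_i)x_i+w_ip_i\in C_i$, and convexity gives
$$f\big(x,x-\nabla V_p(x)\big)\le\sum w_if_i(x,p_i)\le0 .$$
Thus $V_p$ is a Lyapunov function of modulus $1-\min w_i$ centred at $p$. The differences $V_p-V_q$ are affine, so Theorem 3.4 applies. ∎

Finally, let $C=\mathcal H$, so that $S$ is the set of zeros of $F$.

**Corollary 4.3.** *Let $F:\mathcal H\to\mathcal H$ be Lipschitz and have a zero, and run Algorithm 1 with (3.1).*

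(i) *Suppose that $\langle F(x)-F(y),Q(x-y)\rangle\ge0$ for all $x,y$, where $Q$ is some bounded, self-adjoint, coercive operator. Then $\{u_n\}$ converges weakly to a zero of $F$.*

(ii) *Let $\mathcal H=\mathbb R^d$, and let $N$ be a norm such that $\frac12N^2$ is strictly convex with Lipschitz gradient $J$. Suppose that $\langle F(x),J(x-p)\rangle\ge0$ for all $x$ and all zeros $p$. Then $\{u_n\}$ converges to a zero of $F$.*

*Proof.* (i) The functions $V_p(x)=\langle Q(x-p),x-p\rangle/(2\|Q\|)$ meet the hypotheses of Theorem 3.4, so it remains to check (c3′). Its premise gives $\|F(x_n)\|\le\varepsilon_n$. Passing to the limit in the assumed inequality yields $\langle F(y),Q(y-x)\rangle\ge0$ for all $y$. Put $y=x+th$, divide by $t$ and let $t\downarrow0$. Then $\langle F(x),Qh\rangle\ge0$ for all $h$, so $F(x)=0$.

(ii) Apply Theorem 3.6 with $V_p=\frac12N(\cdot-p)^2$. ∎

Part (ii) applies to $N(x)=\|Ax\|_q$ with $A$ invertible and $2\le q<\infty$. Taking $F=I-T$, the method therefore finds a fixed point, if one exists, of any Lipschitz map $T$ that is pseudo-contractive in such a norm. It does not use $A$ or $q$.

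## 5. Illustrations

The following examples are exact computations. In each of them $C=\mathcal H$ and $f(x,y)=\langle F(x),y-x\rangle$. Then $\mathcal H_n=\mathcal H$, and
$$v_n=u_n-\chi_nF(v_{n-1}),\qquad u_{n+1}=u_n-\chi_nF(v_n),\qquad\chi_n\Delta_n=b_n^2 .$$

**Example 5.1** (problems beyond the Minty conditions). On $\mathbb R^2$ let $F=(\partial_2E,-\partial_1E)$, where $E$ is strictly convex and coercive, has Lipschitz gradient, and is minimal at $0$. Then $S=\{0\}$, and $E$ is a Lyapunov function because $\langle F,\nabla E\rangle=0$. The level curves of $E$ are periodic orbits of $\dot x=-F(x)$, so every Lyapunov function is constant on them.

(a) Let $E=\frac12x_1^2+\frac12x_2^2$ for $x_2\ge0$, and $E=\frac12x_1^2+2x_2^2$ for $x_2<0$. The level curves are not ellipses, so $F$ is not pseudo-monotone for any inner product. At $x=(4,-1)$ we have $\langle F(x),x\rangle=-12$ and $\|F(x)\|^2=32$. Thus there is no Minty solution. Since $L=4$, the weak Minty condition forces $\rho L\ge\frac32$, which is outside the range of [15, 16].

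On the other hand, $\frac25E$ has modulus $\frac35$, so $\kappa=4$. By Theorem 3.4, the unchanged method of [1] converges for every $\mu<\frac15$.

(b) Let $E=\frac12\|x\|_4^2$, and let $V$ be any Lyapunov function. Since $V$ is constant on the curve $x(t)=((1-t^4)^{1/4},t)$, we have $\partial_2V(x(0))=0$ and $D_V(x(t),x(0))=O(t^4)$. So no Lyapunov function is strongly convex. Theorem 3.6 still gives $u_n\to0$ under (3.1).

**Example 5.2** (a constant parameter must be of order at most $1/\kappa$). Let $\mu\in(0,1)$ be constant and let $\kappa\ge8/(3\mu)$. We construct a problem with a Lyapunov function of modulus $\theta=(\kappa-1)/(\kappa+1)$ on which the method fails.

Put $t^2=9\mu^2/32$, and define $R>0$ by $R^2t^2=32/(9\mu)$. Choose $\zeta\in\mathbb C$ with $|\zeta|=1$ and $|1-\zeta|=t$, and let $\lambda=(1-\zeta)/(2-\bar\zeta)$. Then
$$|\lambda|\le t,\qquad\alpha:=-\operatorname{Re}\lambda=\frac{t^2(1-t^2)}{2(1+2t^2)}\in\big(0,t^2/2\big].$$
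Let $P_\varrho$ be the projection of $\mathbb C$ onto the disc $|z|\le\varrho$. On $\mathcal H=\mathbb C\times\mathbb R\cong\mathbb R^3$ define
$$F(z,y)=\big((\lambda+2\alpha)z-2\alpha P_{R|y|}(z),\ \tfrac23y\big).$$
This map is Lipschitz, and its only zero is $0$. Since $\alpha R^2\le16/(9\mu)\le\frac23\kappa$,
$$\langle F(z,y),(z,\kappa y)\rangle\ge\alpha|z|^2-2\alpha R|y||z|+\tfrac23\kappa y^2\ge\big(\tfrac23\kappa-\alpha R^2\big)y^2\ge0 .$$
Hence $V=(|z|^2+\kappa y^2)/(1+\kappa)$ is a Lyapunov function of modulus $\theta$ centred at $0$.

Now let
$$v_n=\big(R\zeta^n,(-1)^n\big),\qquad u_n=v_n+F(v_{n-1}).$$
Then $F(v_n)=(\lambda R\zeta^n,\frac23(-1)^n)$, and the definition of $\lambda$ gives $v_{n+1}-v_n=F(v_{n-1})-2F(v_n)$. This says that $u_{n+1}=u_n-F(v_n)$, so the two sequences follow the iteration with unit step. Moreover,
$$a_n^2=R^2t^2+4,\qquad b_n^2=|\lambda|^2R^2t^2+\tfrac{16}9\le\mu+\tfrac{16}9\le\tfrac\mu2a_n^2 .$$
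Thus $\mu d_n^2/(2\Delta_n)\ge1$. With $\chi_1=1$ and $\varphi_n\equiv0$, the step size rule keeps $\chi_n=1$, and the iterates do not converge.

For constant parameters, convergence is therefore guaranteed when $\mu<2/(\kappa+2\sqrt\kappa+2)$, and it can fail when $8/(3\kappa)\le\mu<1$. The ratio of the two bounds tends to $4/3$ as $\kappa\to\infty$.

**Example 5.3** (the field must be a gradient). On $\mathbb C$ let $F(z)=ie^{i\alpha}z$ with $0<\alpha<\pi/2$, and let $\Pi(z)=z-(\cos\alpha)e^{i\alpha}z$. Then $f(z,\Pi(z))=0$. The map $\Pi$ has Lipschitz constant $\sin\alpha$, which can be arbitrarily small, but it is not of the form $I-\nabla V$.

Take any function $\mu$, and let $\varphi_n\equiv0$, $u_1=v_0=1$ and $\chi_1=\sin\alpha$. Since $r_n=\chi_n|v_{n-1}|$,
$$|u_{n+1}|^2=|u_n|^2+2\chi_n(\sin\alpha)|v_n|^2-\chi_n^2|v_{n-1}|^2+b_n^2 .$$
Because $\chi_{n+1}^2\le\chi_n\sin\alpha$, the quantity $|u_n|^2-\chi_n^2|v_{n-1}|^2$ is non-decreasing. Hence $|u_n|\ge\cos\alpha$ for all $n$, although $S=\{0\}$.

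This problem satisfies the weak Minty condition with $\rho L=\sin\alpha<1$. Together with Example 5.1(a), it shows that this condition and ours are incomparable.

## 6. Conclusions

Pseudo-monotonicity in Theorem 3.3 of [1] can be replaced by the existence of smooth convex Lyapunov functions centred at the solutions. In a Hilbert space we need one of them to be strongly convex, and their differences to be sequentially weakly continuous. In finite dimensions we need one of them to be strictly convex with quadratic growth. The single rule (3.1) covers both cases at the same cost per iteration as [1], and no constant parameter can do so.

We have kept the global Lipschitz-type condition and the summability of the increments. We have not determined the exact threshold for a constant parameter, nor whether Theorem 3.6 has a counterpart in infinite dimensions.

## References

1. H. ur Rehman, W. Kumam, P. Kumam, M. Shutaywi, A new weak convergence non-monotonic self-adaptive iterative scheme for solving equilibrium problems, *AIMS Math.*, **6** (2021), 5612–5638.
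2. E. Blum, W. Oettli, From optimization and variational inequalities to equilibrium problems, *Math. Student*, **63** (1994), 123–145.
3. L. D. Popov, A modification of the Arrow–Hurwicz method for search of saddle points, *Math. Notes*, **28** (1980), 845–848.
4. Y. Censor, A. Gibali, S. Reich, The subgradient extragradient method for solving variational inequalities in Hilbert space, *J. Optim. Theory Appl.*, **148** (2011), 318–335.
5. Y. V. Malitsky, V. V. Semenov, An extragradient algorithm for monotone variational inequalities, *Cybern. Syst. Anal.*, **50** (2014), 271–277.
6. S. I. Lyashko, V. V. Semenov, A new two-step proximal algorithm of solving the problem of equilibrium programming, In: *Optimization and Its Applications in Control and Data Sciences*, Springer, (2016), 315–325.
7. D. V. Hieu, P. K. Quy, L. V. Vy, Explicit iterative algorithms for solving equilibrium problems, *Calcolo*, **56** (2019).
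8. H. Liu, J. Yang, Weak convergence of iterative methods for solving quasimonotone variational inequalities, *Comput. Optim. Appl.*, **77** (2020), 491–508.
9. Y. Malitsky, Golden ratio algorithms for variational inequalities, *Math. Program.*, **184** (2020), 383–410.
10. L. Shen, F. Kılınç-Karzan, Parameter-free non-ergodic extragradient algorithms for solving monotone variational inequalities, arXiv:2604.07662.
11. H. Ou, A. Themelis, P. Latafat, An adaptive linesearch-free method for monotone variational inequalities under local Lipschitz continuity, arXiv:2609.15936.
12. Y. Shehu, A parameter-free adaptive reflected gradient method for monotone variational inequalities, arXiv:2609.18355.
13. M. Ye, Y. He, A double projection method for solving variational inequalities without monotonicity, *Comput. Optim. Appl.*, **60** (2015), 141–150.
14. L. Deng, R. Hu, Y. Fang, A linesearch projection algorithm for solving equilibrium problems without monotonicity in Hilbert spaces, arXiv:2006.04022.
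15. J. Diakonikolas, C. Daskalakis, M. I. Jordan, Efficient methods for structured nonconvex-nonconcave min-max optimization, *AISTATS*, 2021.
16. A. Alacaoglu, D. Kim, S. J. Wright, Revisiting inexact fixed-point iterations for min-max problems: stochasticity and structured nonconvexity, *ICML*, 2024.
17. J. B. Rosen, Existence and uniqueness of equilibrium points for concave $n$-person games, *Econometrica*, **33** (1965), 520–534.
18. I. Anagnostides, I. Panageas, G. Farina, T. Sandholm, On last-iterate convergence beyond zero-sum games, *ICML*, 2022.
19. D. Legacci, P. Mertikopoulos, C. H. Papadimitriou, G. Piliouras, B. S. R. Pradelski, No-regret learning in harmonic games: extrapolation in the face of conflicting interests, *NeurIPS*, 2024.
20. I. Karafyllis, L. Grüne, Feedback stabilization methods for the numerical solution of ordinary differential equations, *Discrete Contin. Dyn. Syst. Ser. B*, **16** (2011), 283–317.
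21. M. Ş. Ahunbay, First-order (coarse) correlated equilibria in non-concave games, preprint, 2024.
22. Y. Cai, C. Daskalakis, H. Luo, C.-Y. Wei, W. Zheng, Proximal regret and proximal correlated equilibria: a new tractable solution concept for online learning and games, preprint, 2025.
23. F. Bach, K. Y. Levy, A universal algorithm for variational inequalities adaptive to smoothness and noise, *COLT*, 2019.
24. Y.-G. Hsieh, K. Antonakopoulos, P. Mertikopoulos, Adaptive learning in continuous games: optimal regret bounds and convergence to Nash equilibrium, *COLT*, 2021.
25. H. H. Bauschke, P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.
26. M. Bianchi, S. Schaible, Generalized monotone bifunctions and equilibrium problems, *J. Optim. Theory Appl.*, **90** (1996), 31–43.
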